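# A Short Analysis of Newton's Method for the General Parametric Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan and Freund showed that one Newton step per parameter update suffices to follow the analytic center of the system $(A+\alpha B)x\le b+\alpha d$, and that the segments joining the iterates stay near the path of centers. They assume that $\{x\mid Ax\le b\}$ is bounded and strictly feasible, and that $Bx-d$ is nonnegative and nonzero on it. We give a short, self-contained proof of both theorems under the same assumptions, and improve the constant in the step size from 88 to 14. The proof writes the error after a Newton step as the projection of a nonnegative vector, and bounds the sum of its entries using the optimality conditions. We also show that the iteration bound deduced by Tan and Freund fails as stated. We prove it with a different constant when the components of $Bx-d$ that are not identically zero are positive on the initial polyhedron.

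## 1 Introduction

Let $A,B$ be $m\times n$ matrices and let $b,d$ be $m$-vectors. When the system $(A+\alpha B)x\le b+\alpha d$ is strictly feasible and has a bounded solution set, the program

$$CP(\alpha):\qquad \max_x\ \sum_{i=1}^m\ln\,[\,b+\alpha d-(A+\alpha B)x\,]_i$$

has exactly one solution $\hat x_\alpha$, called the *(analytic) center*. (See Sonnevend [11].) The *general parametric center problem* asks for a path that stays close to $\hat x_\alpha$ as $\alpha$ increases.

The case $B=0$ underlies Renegar's linear programming algorithm [9] and was studied by Freund and Tan [3]. Tan and Freund [12] treated general $B$. Interior-point methods were later developed for wider classes of fractional programs. (See Boyd and El Ghaoui [1], Freund and Jarre [4], Nemirovski [5], and Nesterov and Nemirovskii [7].)

In this paper, we reprove the two main theorems of [12], its Theorems 2.1 and 2.2. The original argument uses nine preliminary lemmas, four intermediate theorems, three measures of closeness, and Renegar's convergence theorem for Newton's method. It can be shortened with tools that are now standard (see Roos and Vial [10] and Nesterov [6]), but four tasks remain. One must pass from distance to the Newton decrement, perturb the gradient and Hessian, prove quadratic convergence, and pass back to distance. We replace these tasks by one estimate (Lemma 4.2) and one identity (Lemma 4.3), both concerning the vector with entries

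$$g_i=w_i+1/w_i-2,$$

where $w_i$ is the ratio of the $i$-th slack at the new center to the $i$-th slack at the current point. No result from the references is used in the proof.

Several ingredients have earlier sources. The bound on $B$ in Lemma 4.1 follows the idea of [12, Lemma 4.2], which rests on Dikin's ellipsoid [2]. The sum $\sum_i g_i$ is the divergence that Permenter [8] uses to analyze a different, geodesic, update. He also exploits orthogonality and the nonnegativity of its terms. Our lower bound on this sum is a special case of a standard inequality for self-concordant functions [6, Section 4.1]. Our contribution is to bound this sum directly across a change in the constraint matrix, and to read off the error of the ordinary Newton step from it.

**Notation**

Quotients of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The matrices $B$ and $[B,\ d]$ have $k$ and $l$ nonzero rows, respectively. Put

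$$A_\alpha=A+\alpha B,\qquad r(x)=Bx-d,\qquad s_\alpha(x)=b+\alpha d-A_\alpha x=s_0(x)-\alpha r(x),$$

and let $\mathcal X_\alpha=\{x\mid s_\alpha(x)\ge0\}$.

Where $s_\alpha(x)>0$, the objective of $CP(\alpha)$ has gradient $-A_\alpha^T(e/s_\alpha(x))$ and Hessian $-Q_\alpha(x)$, with $Q_\alpha(x)=A_\alpha^T\,\mathrm{diag}(s_\alpha(x))^{-2}A_\alpha$. Thus the center satisfies

$$A_\alpha^T\big(e/s_\alpha(\hat x_\alpha)\big)=0.\tag{1}$$

The Hessian norm measures the relative change in the slacks:

$$\|h\|_{Q_\alpha(x)}:=\|A_\alpha h/s_\alpha(x)\|=\|s_\alpha(x+h)/s_\alpha(x)-e\|.\tag{2}$$

In particular, if $\|y-x\|_{Q_\alpha(x)}\le t<1$, then

$$s_\alpha(y)\ge(1-t)s_\alpha(x)>0,\quad\text{and so}\quad \|\cdot\|_{Q_\alpha(y)}\le\frac{\|\cdot\|_{Q_\alpha(x)}}{1-t}.\tag{3}$$

As in [12], $x$ is a *$\delta$-approximate center* for $CP(\alpha)$ if $s_\alpha(x)>0$ and $\|x-\hat x_\alpha\|_{Q_\alpha(x)}\le\delta$.

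**Assumptions**

The two assumptions of [12] are in force throughout.

**Assumption 1.** The system $Ax\le b$ is strictly feasible, and $\mathcal X_0$ is bounded.

**Assumption 2.** At each point of $\mathcal X_0$, the vector $r(x)$ is nonnegative and nonzero. (Hence $l\ge1$.)

Section 2 states the main theorems and discusses the resulting algorithm, and Section 3 gives two applications. Section 4 proves the main theorems and can be read directly after their statements.

## 2 Main Results

For $\bar x$ with $s_0(\bar x)>0$, define

$$\bar\alpha=1/\|r(\bar x)/s_0(\bar x)\|_\infty.\tag{4}$$

**Theorem 2.1 (Newton Step Theorem).** *Under Assumptions 1 and 2, let $\bar x$ be a $\frac1{21}$-approximate center for $CP(0)$, and let*

$$0<\beta\le\frac{\bar\alpha}{14(\sqrt l+k)}.$$

*Then the data $(A_\beta,B,b+\beta d,d)$ again satisfy both assumptions, and the Newton iterate*

$$\bar x_{new}=\bar x+\eta,\qquad \eta=-Q_\beta(\bar x)^{-1}A_\beta^T\big(e/s_\beta(\bar x)\big),$$

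*is a $\frac1{47}$-approximate center, hence a $\frac1{21}$-approximate center, for $CP(\beta)$.*

**Theorem 2.2 (Path Extension Theorem).** *In the setting of Theorem 2.1, for every $\alpha\in[0,\beta]$ the point $\bar x_\alpha=\bar x+(\alpha/\beta)\eta$ satisfies*

$$\|\bar x_\alpha-\hat x_\alpha\|_{Q_\alpha(\hat x_\alpha)}\le0.37 .$$

**Remark:** The theorems of [12] have $88$, $\frac1{21}$ and $0.38$ in place of $14$, $\frac1{47}$ and $0.37$, so they follow from these. The page displaying Theorem 2.1 is missing from our copy of [12], and we take its statement from Algorithm PCP and Corollary 4.2 there. We have also restored a minus sign that is omitted from the formula for the Newton step in [12].

### 2.1 The Parametric Center Algorithm

The algorithm of [12] applies these theorems repeatedly.

**Algorithm PCP**

INPUT: The data, a $\frac1{21}$-approximate center $x^0$ for $CP(0)$, and a number $\theta$ with $0<\theta\le1/(14(\sqrt l+k))$.

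ITERATION: Starting from $\alpha^0=0$, repeat for $j=0,1,\dots$

**Step 1.** Set $\bar\alpha=1/\|r(x^j)/s_{\alpha^j}(x^j)\|_\infty$ and $\alpha^{j+1}=\alpha^j+\theta\bar\alpha$.

**Step 2.** Let $x^{j+1}$ be the Newton iterate from $x^j$ for $CP(\alpha^{j+1})$, and interpolate linearly between $x^j$ and $x^{j+1}$.

By induction, each $x^j$ lies in $\mathcal X_0$ (Lemma 4.1) and is a $\frac1{21}$-approximate center for $CP(\alpha^j)$. The whole path obeys the bound of Theorem 2.2.

### 2.2 Complexity Analysis

Let $\alpha^*$ be the largest $\alpha$ for which $\mathcal X_0\cap\mathcal X_\alpha$ is nonempty. For $\theta=1/(88(\sqrt l+k))$, Theorem 2.4 of [12] asserts that $\alpha^*-\alpha^j\le\varepsilon$ after $\lceil(c_1m/\theta)\ln(\alpha^*/\varepsilon)\rceil$ iterations, where $c_1=1.1\max_{\mathcal X_0}\|r\|_\infty/\min_{\mathcal X_0}\|r\|_\infty$. This is false. For $n=1$ and large $R$, take

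$$s_\alpha(x)=\big(x,\ 1-(1+\alpha)x,\ R-\alpha\big).$$

Then $\mathcal X_0=[0,1]$, $r(x)=(0,x,1)$, $c_1=1.1$, $\alpha^*=R$ and $\hat x_\alpha=1/(2+2\alpha)$. At a $\frac1{21}$-approximate center $x$, (2) gives $\bar\alpha\le s_\alpha(x)_2/x\le1.1(1+\alpha)$. Hence $1+\alpha^j\le2^j$, whereas the asserted bound for $\varepsilon=R/2$ does not depend on $R$.

The argument of [12] does work with a positivity hypothesis and a different constant.

**Theorem 2.3.** *Besides Assumptions 1 and 2, suppose that $r_i>0$ on $\mathcal X_0$ for each of the $l$ varying inequalities. Let $c$ be the largest of the ratios $\max_{\mathcal X_0}r_i/\min_{\mathcal X_0}r_i$ for these $i$. Suppose each varying inequality is listed at least $q$ times ($q=1$ is always allowed). Then, for $0<\varepsilon<\alpha^*$, Algorithm PCP gives $\alpha^*-\alpha^j\le\varepsilon$ whenever*

$$j\ge\frac{1.1\,cm}{q\theta}\,\ln\frac{\alpha^*}{\varepsilon}.$$

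**Proof:** Write $\alpha=\alpha^j\le\alpha^*$ and $\hat s=s_\alpha(\hat x_\alpha)$, and choose $x^*\in\mathcal X_0\cap\mathcal X_{\alpha^*}$. Then $s_\alpha(x^*)\ge(\alpha^*-\alpha)r(x^*)\ge0$. Also $e^T(s_\alpha(x^*)/\hat s)=m$ by (1), and $\hat s\le1.1\,s_\alpha(x^j)$ by (2). For an index $i$ attaining the norm in Step 1,

$$q(\alpha^*-\alpha)r_i(x^*)\le m\hat s_i\le1.1\,m\bar\alpha\,r_i(x^j)\le1.1\,cm\bar\alpha\,r_i(x^*).$$

So each step $\theta\bar\alpha$ removes at least the fraction $q\theta/(1.1\,cm)$ of the gap $\alpha^*-\alpha$. *Q.E.D.*

## 3 Applications

In this section, $\tilde Ax\le\tilde b$ has $m$ rows. We suppose that each enlarged system below satisfies Assumption 1 at $\alpha=0$, and that a $\frac1{21}$-approximate center is given.

### 3.1 Linear Programming

To maximize an affine function $N$ subject to $\tilde Ax\le\tilde b$, append $m$ copies of $N(x)\ge\alpha$, as in Renegar [9]. There are $2m$ rows, with $k=0$, $l=q=m$ and $c=1$. With $\theta=1/(14\sqrt m)$, Theorem 2.3 gives an $\varepsilon$-optimal point in $O(\lceil\sqrt m\,\ln(\alpha^*/\varepsilon)\rceil)$ iterations.

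### 3.2 Generalized Linear Fractional Programming

Let $N_i$ and $D_i$, $i=1,\dots,k$, be affine, with each $D_i$ positive on $\{x\mid\tilde Ax\le\tilde b\}$. To maximize $\min_iN_i/D_i$ on this set, append the inequalities $N_i(x)\ge\alpha D_i(x)$. With $\theta=1/(28k)$, Theorem 2.3 gives an $\varepsilon$-optimal point in $O(\lceil c(m+k)k\ln(\alpha^*/\varepsilon)\rceil)$ iterations.

## 4 Proofs of Main Theorems

Divide the $i$-th row of $(A,B,b,d)$ by $s_0(\bar x)_i$. This leaves the assumptions, centers, Hessians, Newton steps and $\bar\alpha$ unchanged, so we may suppose that $s_0(\bar x)=e$. With $\theta=\beta/\bar\alpha$, we then have

$$0\le\beta r(\bar x)\le\theta e,\qquad\theta(\sqrt l+k)\le\tfrac1{14}.\tag{5}$$

Fix $\alpha\in[0,\beta]$, write $\|\cdot\|_\alpha$ for $\|\cdot\|_{Q_\alpha(\bar x)}$, and put

$$p=s_\alpha(\bar x)=e-\alpha r(\bar x)\ \ge\ s_\beta(\bar x)\ \ge\ \tfrac{13}{14}e.\tag{6}$$

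**Lemma 4.1.** *We have $\mathcal X_\alpha\subset\mathcal X_0$, and $\beta\|Bv\|_\infty\le\theta\|v\|_\alpha$ for all $v\in\mathbf R^n$.*

**Proof:** Suppose $y\in\mathcal X_\alpha\setminus\mathcal X_0$. The segment from $\bar x$ to $y$ leaves $\mathcal X_0$ at a point $z\ne y$ where some entry of $s_0(z)$ vanishes. But $s_0(z)\ge s_\alpha(z)>0$, by Assumption 2 and $p>0$. This contradiction proves the inclusion. In particular $\mathcal X_\alpha$ is bounded, so $\hat x_\alpha$ exists and $\|\cdot\|_\alpha$ is a norm.

If $\|v\|_\alpha=1$, then $\bar x\pm v\in\mathcal X_\alpha\subset\mathcal X_0$ by (2). Hence $r(\bar x)\pm Bv\ge0$, and (5) gives $\beta\|Bv\|_\infty\le\theta$. *Q.E.D.*

Now set

$$h=\hat x_\alpha-\bar x,\qquad M=\mathrm{diag}(p)^{-1}A_\alpha,\qquad w=s_\alpha(\hat x_\alpha)/p,\qquad g=w+e/w-2e.$$

Then $\|v\|_\alpha=\|Mv\|$ and $g_i=(w_i-1)^2/w_i\ge0$. The definitions and (1) give

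$$w-e=-Mh,\qquad M^T(e/w)=0.\tag{7}$$

**Lemma 4.2.** *We have $\|h\|_\alpha\le\frac17$ and $e^Tg\le\frac1{56}$.*

**Proof:** Let $\rho=\|h\|_\alpha=\|w-e\|$ and $u=s_0(\hat x_0)$. The optimality conditions (1) at the new center and at the old center give, respectively,

$$(e/w)^T(w-e)=0,\qquad(p/u)^T(w-e)=-(e/u)^TA_\alpha h=-\alpha(e/u)^TBh.$$

Therefore

$$e^Tg=(e-e/w)^T(w-e)=e^T(w-e)=\Big(\frac{u-p}{u}\Big)^T(w-e)-\alpha(e/u)^TBh.\tag{8}$$

The hypothesis on $\bar x$ says that $\|u-e\|\le\frac1{21}$, so $u\ge\frac{20}{21}e$. The vectors $r(\bar x)$ and $Bh$ have at most $l$ and $k$ nonzero entries, so (5) and Lemma 4.1 give

$$\|u-p\|\le\tfrac1{21}+\theta\sqrt l,\qquad\alpha\|Bh\|_1\le\theta k\rho.$$

Using $w_i\le1+\rho$ for the lower bound, and (8) with the Cauchy–Schwarz inequality for the upper bound, we get

$$\frac{\rho^2}{1+\rho}\le e^Tg\le\frac{21}{20}\Big(\frac1{21}+\theta(\sqrt l+k)\Big)\rho\le\frac{21}{20}\Big(\frac1{21}+\frac1{14}\Big)\rho=\frac\rho8 .$$

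Hence $\rho\le\frac17$ and $e^Tg\le\frac1{56}$. *Q.E.D.*

**Lemma 4.3.** *The Newton step $\eta_\alpha$ from $\bar x$ for $CP(\alpha)$ satisfies $\|\eta_\alpha-h\|_\alpha\le e^Tg$.*

**Proof:** The Newton equation is $M^TM\eta_\alpha=-M^Te$. By (7),

$$M^Tg=M^T(w-e)-M^Te=M^TM(\eta_\alpha-h).$$

Thus $M(\eta_\alpha-h)$ is the orthogonal projection of $g$ onto the range of $M$. Its length is at most $\|g\|$, and $\|g\|\le e^Tg$ because $g\ge0$. *Q.E.D.*

**Proof of Theorem 2.1:** The assumptions are inherited because $s_\beta(\bar x)>0$ and $\mathcal X_\beta\subset\mathcal X_0$. Lemmas 4.2 and 4.3 with $\alpha=\beta$ give

$$\|\bar x_{new}-\hat x_\beta\|_\beta\le\tfrac1{56},\qquad\|\eta\|_\beta\le\tfrac17+\tfrac1{56}=\tfrac9{56}.$$

By (3), $s_\beta(\bar x_{new})>0$ and

$$\|\bar x_{new}-\hat x_\beta\|_{Q_\beta(\bar x_{new})}\le\frac{1/56}{1-9/56}=\frac1{47}.\qquad\textit{Q.E.D.}$$

**Proof of Theorem 2.2:** Since $A_\alpha=A_\beta-(\beta-\alpha)B$, it follows from (5), (6) and Lemma 4.1 (applied at $\beta$) that

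$$\|\eta\|_\alpha\le\|A_\beta\eta/p\|+\beta\|B\eta/p\|\le\Big(1+\frac{14}{13}\,\theta\sqrt k\Big)\|\eta\|_\beta\le\frac{14}{13}\cdot\frac9{56}=\frac9{52}.$$

Now $\bar x_\alpha-\hat x_\alpha=(\alpha/\beta)\eta-h$ and $\|h\|_\alpha\le\frac17$, so (3) gives

$$\|\bar x_\alpha-\hat x_\alpha\|_{Q_\alpha(\hat x_\alpha)}\le\frac76\Big(\frac9{52}+\frac17\Big)=\frac{115}{312}<0.37.\qquad\textit{Q.E.D.}$$
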